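# THE SEPARATION CONDITIONS ON GENERAL NETWORKS AND THE TREEWIDTH OF THE LINKAGE GRAPH

Claude

*Autonomous unpublished manuscript*

We consider locating $n$ new facilities on a network, subject to upper bounds on their distances to existing facilities and to one another. On a tree, the bounds can be met exactly when they satisfy the separation conditions, which are linear. On other networks these conditions are only necessary, and we ask by what factor bounds that satisfy them may have to be enlarged. The answer is governed by the linkage graph, which records the pairs of new facilities that interact. If this graph has treewidth less than $w$, where $w\ge2$, then a factor $O(w^3\log w)$ suffices on every network. So do factors $O(w\log^2 n)$ and $O(\sqrt n)$, for $n\ge2$. Conversely, on every network with a cycle, with existing facilities allowed at arbitrary points, a $g\times g$ grid minor in the linkage graph makes the worst-case factor at least $(g-1)/2$. On such a network the worst-case factor is therefore polynomially equivalent to the treewidth. We also obtain a polynomial constant in the theorem that graphs of bounded treewidth have Assouad–Nagata dimension at most one.

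*Subject classifications:* Facilities/equipment planning: multifacility location. Networks/graphs: distance constraints, treewidth.

---

A multifacility location problem involves two networks. One is the transport network on which the facilities are placed. The other describes which facilities interact. Strong results are available when the first is a tree. We study how much of this theory survives when the first network is arbitrary and the second resembles a tree.

Let $G$ be a finite connected network with positive arc lengths and shortest path distance $d$. Existing facilities are at points $v_1,\dots,v_m$ of $G$, which can be made vertices by subdividing arcs. New facilities $1,\dots,n$ are to be placed at arbitrary points $X=(x_1,\dots,x_n)$. The vector $D(X)$ lists the distances of interest, each of the form $d(x_j,v_i)$ or $d(x_j,x_k)$. Erkut, Francis, Lowe and Tamir (1989), abbreviated EFLT, study the following problem, in which every $f_k$ is nondecreasing.

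**Problem PM**

Minimize $f_0(D(X))$ subject to $f_k(D(X))\le b_k$, $k=1,\dots,p$.

Given a vector $Z\ge0$ of distance bounds, let $N(Z)$ be the network with a node $E_i$ for each existing facility, a node $N_j$ for each new facility, and an arc for each distance of interest. The length of an arc is the corresponding entry of $Z$. We assume that $m\ge1$ and that $N(Z)$ is connected, and write $\rho$ for its shortest path distance. The *separation conditions* are

$$\rho(E_h,E_i)\ge d(v_h,v_i)\qquad\text{for all } h,i.$$

Francis, Lowe and Ratliff (1978), abbreviated FLR, proved that on a tree these conditions hold if and only if $D(X)\le Z$ for some $X$. EFLT use this fact to replace **PM** by a program in the variables $Z$, which they call **PMP1**. On a general network **PMP1** gives only a lower bound. Erkut, Francis and Lowe (1988) found gaps averaging about 4% in experiments with multimedian problems. We ask which structural feature of a problem guarantees that the lower bound is good.

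The *linkage graph* $H$ is the subgraph of $N(Z)$ induced by the $N$ nodes. Define the *gap* $\gamma(H,G)$ to be the least $s\ge1$ with the following property: for every choice of existing facilities on $G$, and every $N(Z)$ that has linkage graph $H$ and satisfies the separation conditions, some $X$ has

$$D(X)\le sZ.$$

Neither the number of existing facilities nor the pattern of arcs joining them to new facilities is restricted. The theorem of FLR says that $\gamma(H,G)=1$ when $G$ is a tree.

A *tree decomposition* of $H$ assigns a set of nodes of $H$, called a bag, to each vertex of a tree. The bags containing any given node must form a nonempty subtree, and the two ends of each arc must share a bag. The *treewidth* is one less than the smallest possible maximum bag size. Our main conclusion is that if $H$ has treewidth $w-1\ge1$ and $G$ has a cycle, then

$$c\,w^{1/10}\ \le\ \gamma(H,G)\ \le\ C\min\{w^3\log w,\ w\log^2n,\ \sqrt n\},\tag{1}$$

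where $c,C>0$ are absolute constants. For planar $H$ the lower bound improves to $cw$, so the gap equals the treewidth up to a factor $O(\log^2n)$. For complete $H$ the gap is of order exactly $\sqrt n$.

In the location literature, the linkage graph has been used to design exact algorithms. Deciding whether $D(X)\le Z$ is consistent is NP-hard in general (Kolen 1982). Chhajed and Lowe (1992) and Yeşilkökçen (1993) give algorithms for special linkage graphs. Haney et al. (2019) solve a discrete minimax version by dynamic programming when the treewidth is fixed. They also prove the closest earlier result on the gap: for retracting an unweighted $n$-vertex graph onto one of its cycles, the distance lower bound is within $O(\sqrt n)$ of the optimum, and a grid attains this order. Our example is an adaptation of their grid.

Bounding the gap is also a Lipschitz extension problem. A theorem of Basso (2018), valid for all metric targets, gives $\gamma(H,G)\le n+1$. For targets that are convex sets in Banach spaces, Filtser et al. (2024) obtain a factor $O(\log w)$. That argument averages points of the target, which cannot be done on a network with cycles.

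The existence of *some* bound depending only on $w$ can be obtained by combining the extension method of Lang and Schlichenmaier (2005) with the theorem that graphs of bounded treewidth have Assouad–Nagata dimension at most one (Liu 2023, Distel 2023, following Bonamy et al. 2024). We know of no polynomial bound from that route. Our proof does not use the dimension theorem, and in fact gives it with a polynomial constant.

The paper is organized as follows. Section 1 moves the problem to the covering tree of $G$. Section 2 proves the bound that depends on $w$ alone, and Section 3 proves the two bounds that involve $n$. Section 4 discusses computation and the consequences for **PM**. Section 5 gives the example behind the lower bounds. The Appendix treats the dimension theorem.

## 1. Anchors and the Covering Tree

Throughout Sections 1–3, $Z$ satisfies the separation conditions. We may assume $Z>0$. Otherwise we contract the arcs of length zero, and treat a new facility that is merged with an existing one as existing. This preserves $\rho$ and replaces $H$ by a minor, so none of our parameters increases.

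Write $\rho(j,k)$ for $\rho(N_j,N_k)$. Let $r_j$ be the distance in $N(Z)$ from $N_j$ to a nearest $E$ node. The location $a_j$ of that existing facility is the *anchor* of $j$. The triangle inequality and the separation conditions give

$$|r_j-r_k|\le\rho(j,k),\qquad d(a_j,a_k)\le r_j+\rho(j,k)+r_k.\tag{2}$$

Put $r_{jk}=\min\{r_j,r_k\}$. Give every pair $j,k$ of new facilities the length $\rho(j,k)/r_{jk}$, and let $\kappa$ be the resulting shortest path metric. This is a discrete form of the quasihyperbolic metric of Gehring and Palka (1976). We use two properties:

$$r_{jk}\,\kappa(j,k)\le\rho(j,k),\tag{3}$$

$$\kappa(j,k)\le1\quad\text{implies}\quad d(a_j,a_k)\le6r_j.\tag{4}$$

The first is immediate. For the second, follow a shortest $\kappa$-path from $j$ to $k$. At a facility $u$ on this path, the quantity $r_j+\rho(j,u)$ is at least $r_u$. A further step of length $t$ therefore multiplies it by at most $1+t$. Hence $r_j+\rho(j,k)\le e\,r_j$, and (2) gives $d(a_j,a_k)\le2e\,r_j$.

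If each facility stays close to its anchor, then only pairs that are close in $\kappa$ need attention.

**Anchor Lemma.** *Let $A\ge1$ and $0<\eta\le1$. Suppose that $d(x_j,a_j)\le Ar_j$ for all $j$, and that $d(x_j,x_k)\le L\rho(j,k)$ for every arc $jk$ of $H$ with $\kappa(j,k)\le\eta$. Then*

$$D(X)\le\max\{L,\,7A/\eta\}\,Z.$$

*Bounds between new and existing facilities hold with the factor $A+2$.*

**Proof.** If the arc $(E_i,N_j)$ has length $z$, then $r_j\le z$ and $d(a_j,v_i)\le r_j+z$. Thus $d(x_j,v_i)\le(A+2)z$.

If $\kappa(j,k)>\eta$, then $r_{jk}\le\rho(j,k)/\eta$ by (3). By (2),

$$d(x_j,x_k)\le(A+1)\bigl(2r_{jk}+\rho(j,k)\bigr)+\rho(j,k)\le(7A/\eta)\rho(j,k).$$

Finally, $\rho(j,k)$ is at most the length of the arc $jk$. ∎

Let $\tilde G$ be the universal cover of $G$. It is a tree, possibly infinite, and we denote its distance by $d$ also. We need the following standard facts.

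* The projection from $\tilde G$ to $G$ does not increase distances.
* A path in $G$ lifts uniquely, with the same length, once a lift of its first point is chosen.
* Any lift of a point is carried to any other lift of that point by a *deck transformation*, that is, an isometry of $\tilde G$ which preserves projections.
* Finitely many closed balls in a tree have a common point if they meet pairwise. This *Helly property* is the one-facility case of the theorem of FLR.

We next choose lifts of anchors. Fix a shortest path in $G$ between each pair of anchors, and fix an integer $\ell\ge2$. A *list* is a sequence of at most $\ell$ distinct new facilities, called *sites*. Join two sites when their $\kappa$-distance is at most $1/\ell$, and call the resulting components *groups*.

We build a rooted tree on each group by inserting the sites in list order. Each site starts as a tree by itself. Its tree is then merged, in turn, with every tree that contains a site within $1/\ell$ of it. A merge makes the root of the smaller tree a child of the root of the larger. The order of merges and all ties are settled by a fixed rule. Thus the forest of an initial segment of a list is contained in the forest of the list.

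A *realization* of the list assigns to each site $p$ a lift $h(p)$ of $a_p$, called its *hub*. For each forest edge $pq$, we require the fixed path from $a_p$ to $a_q$ to lift to a path from $h(p)$ to $h(q)$. Realizations exist, since we can lift outward from each root. Put

$$\lambda=24\lfloor\log_2\ell\rfloor.$$

**Hub Lemma.** *(a) If facility $j$ is within $\kappa$-distance $1/\ell$ of some site of a group, then any two hubs of that group are at distance at most $\lambda r_j$.*

*(b) Suppose that two realized lists have a common initial segment. On each group of that segment, the two realizations differ by a single deck transformation.*

**Proof.** (a) Every site of the group is within $\kappa$-distance 1 of $j$. By (4), hubs joined by a forest edge are at distance at most $12r_j$. The depth of a site increases only when the size of its tree at least doubles. Hence two sites are joined by at most $2\lfloor\log_2\ell\rfloor$ forest edges.

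(b) The tree on such a group belongs to both forests. A deck transformation that matches one of its hubs matches all of them, by uniqueness of path lifting. ∎

## 2. A Bound Depending Only on the Treewidth

We can now state our principal result.

**Theorem 1.** *Suppose that $H$ has a tree decomposition with bags of size at most $w$, where $w\ge2$. Then, for every network $G$,*

$$\gamma(H,G)\le1008\,w^3\log_2w.$$

*The locations can be chosen so that, at the same time, bounds between new and existing facilities hold with the factor $145\,w\log_2w$.*

We locate the facilities one at a time in $\tilde G$, using the Helly property. Hubs keep the facilities close to their anchors. When a site is discarded some hubs must be lifted again, and a facility may end up farther from them. We pay for each such loss with a decrease in a bounded potential.

Root the decomposition and work downward. In passing from a bag to a child, first forget the facilities that are absent from the child, and then introduce its other facilities one at a time. Each child starts from its own copy of the parent's state. The root starts from the empty state.

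A facility that has been introduced and not forgotten is *active*. Each facility is introduced exactly once, at the highest bag containing it, and its location $x_j$ is fixed at that time. The state consists of a realized list $p_1,p_2,\dots$, with $\ell=w$, and a lift $\tilde x_j$ of $x_j$ for each active $j$. Sites need not be active.

Put

$$M=2w^3,\qquad\delta=M\kappa,\qquad L=7M\lambda.$$

Sites within $\delta$-distance $2w^2$ of each other lie in the same group. We call two facilities *near* if their $\delta$-distance is at most $2w$. Define

$$\Phi(j)=\min_i\{\delta(j,p_i)+i\},\qquad\beta_i(j)=\delta(j,p_i)+2i+4\bigl(w-\Phi(j)\bigr).$$

A site attaining the minimum is a *guard* of $j$. Clustering by shifted distances is a familiar device (Miller, Peng and Xu 2013); here the shift is the position in the list.

If $\Phi(j)\le w$, then every guard of $j$ is near $j$. All sites near $j$ lie in one group, because $4w\le2w^2$. We call it the *group of $j$*. Part (a) of the Hub Lemma applies to $j$ and this group. For a guard $p_g$ we have $1\le g\le\Phi(j)$, and so

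$$\beta_g(j)=\Phi(j)+g+4\bigl(w-\Phi(j)\bigr)=4w-3\Phi(j)+g\le4w-2.\tag{5}$$

We call the state *valid* if the following hold for all active $j$ and $k$.

(A) $\Phi(j)\le w$.

(B) $d(\tilde x_j,h(p_i))\le\lambda r_j\beta_i(j)$ for each site $p_i$ in the group of $j$.

(C) $d(\tilde x_j,\tilde x_k)\le L\rho(j,k)$ if $j$ and $k$ have the same group.

Forgetting a facility preserves validity. The next lemma allows us to change the list.

**List Lemma.** *Suppose that the state is valid and at most $w-1$ facilities are active. Choose one guard for each active facility. Change the list either by deleting a site that was not chosen, or, if it has fewer than $w$ sites, by appending a site. Then the locations of the active facilities have lifts that make the new state valid.*

**Proof.** Use primes for the new state, and take any realization $h'$ of the new list. Let $b$ be the length of the common initial segment, which we call the *prefix*. Chosen guards survive and their indices do not increase. Hence $\Phi'(j)\le\Phi(j)$ for active $j$, which gives (A).

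Divide the active facilities into *clusters*, the components of the nearness relation. Fix a cluster $K$, and say that a site is near $K$ if it is near some member of $K$. Any two such sites are at $\delta$-distance at most

$$2w(w-2)+4w=2w^2.$$

Consequently, the sites near $K$ lie in a single group in each of the old list, the new list, and the prefix.

If some prefix site is near $K$, let $p$ be such a site. Otherwise let $p$ be the chosen guard of a member of $K$. Take a deck transformation $\sigma$ with $\sigma h(p)=h'(p)$, and set $\tilde x'_j=\sigma\tilde x_j$ for all $j\in K$. By part (b) of the Hub Lemma,

$$d(\tilde x'_j,h'(q))=d(\tilde x_j,h(q))\quad\text{for every prefix site } q \text{ near } K.\tag{6}$$

The site $p$ lies in both the old and the new group of $j$. Applying part (a) of the Hub Lemma in each list gives

$$d(\tilde x'_j,h'(q'))\le d(\tilde x_j,h(q))+2\lambda r_j\tag{7}$$

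for every $q$ in the old group of $j$ and every $q'$ in its new group.

We verify (B). Let $j\in K$ have chosen guard $p_g$, and let $q'=p'_i$ belong to the new group of $j$. There are four cases.

i. *The site $q'$ is not near $j$.* Then
$$\beta'_i(j)\ge2w+2+4\bigl(w-\Phi(j)\bigr)\ge\beta_g(j)+2$$
by (5). Apply (7) with $q=p_g$.

ii. *The site $q'$ is near $j$, and $i\le b$.* The distance is unchanged by (6), and $\beta'_i(j)\ge\beta_i(j)$.

iii. *The site $q'$ is near $j$, and $g\le b<i$.* The site $p_g$ lies in the new group of $j$. By (6) and the Hub Lemma, $d(\tilde x'_j,h'(q'))\le\lambda r_j(\beta_g(j)+1)$. Since $\delta(j,q')+i\ge\Phi'(j)$, we have
$$\beta'_i(j)\ge4w-3\Phi'(j)+i\ge4w-3\Phi(j)+g+1=\beta_g(j)+1.$$

iv. *The site $q'$ is near $j$, and both $i$ and $g$ exceed $b$.* The change must be a deletion, and $q'=p_{i+1}$. The index of the chosen guard falls by one, so $\Phi'(j)\le\Phi(j)-1$. Therefore
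$$\beta'_i(j)\ge\beta_{i+1}(j)-2+4.$$
Apply (7) with $q=q'$.

It remains to verify (C). Two members of one cluster had the same old group and were moved by the same isometry, so their inequality persists.

Suppose that $j$ and $k$ lie in different clusters and have the same new group. Then $\delta(j,k)>2w$, so $r_{jk}\le M\rho(j,k)/(2w)$ by (3). Travel from $\tilde x'_j$ to $\tilde x'_k$ by way of the hubs of their new guards. By (B), (5) and the Hub Lemma,

$$d(\tilde x'_j,\tilde x'_k)\le4w\lambda(r_j+r_k)\le4w\lambda\bigl(2r_{jk}+\rho(j,k)\bigr)\le(4M+4w)\lambda\rho(j,k).$$

This is at most $L\rho(j,k)$. ∎

**Proof of Theorem 1.** Suppose that the state is valid and facility $u$ is to be introduced. At most $w-1$ facilities are active. If the list has $w$ sites, then some site is not a chosen guard, and we delete it. We then append $u$. The List Lemma keeps the state valid through both changes, and now $\Phi(u)\le w$.

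Consider the following balls in $\tilde G$:

* for each site $p_i$ in the group of $u$, the ball about $h(p_i)$ of radius $\lambda r_u\beta_i(u)$;
* for each active $j$ having that group, the ball about $\tilde x_j$ of radius $L\rho(j,u)$.

Two balls of the first kind meet by the Hub Lemma, since $\beta_i(u)\ge2$. Two of the second kind meet by (C) and the triangle inequality for $\rho$.

Now take one ball of each kind. The site $p_i$ is within $\delta$-distance $M$ of both $j$ and $u$. Thus $\beta_i(j)$ and $\beta_i(u)$ lie between 0 and $M+6w\le2M$. Also $|\Phi(j)-\Phi(u)|\le\delta(j,u)$, so $|\beta_i(j)-\beta_i(u)|\le5\delta(j,u)$. By (2) and (3),

$$|r_j\beta_i(j)-r_u\beta_i(u)|\le5r_{ju}\delta(j,u)+2M|r_j-r_u|\le7M\rho(j,u).$$

Together with (B), this gives

$$d(\tilde x_j,h(p_i))\le\lambda r_u\beta_i(u)+L\rho(j,u),$$

so these two balls meet as well.

By the Helly property, all the balls have a common point. Take it as $\tilde x_u$, and let $x_u$ be its projection. The state is valid with $u$ active. Because $u$ is itself a site of its group, (B) gives $d(x_u,a_u)\le6w\lambda r_u$.

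Finally, let $jk$ be an arc of $H$ with $\kappa(j,k)\le1/w^2$, that is, with $j$ near $k$. Both facilities are active at some bag. Their guards are then within $\delta$-distance $4w$, so they have the same group. Projecting (C) gives $d(x_j,x_k)\le L\rho(j,k)$.

Apply the Anchor Lemma with $A=6w\lambda$ and $\eta=1/w^2$. The resulting factors are $42w^3\lambda$ and $6w\lambda+2$. This completes the proof. ∎

## 3. Bounds Involving the Number of New Facilities

If sites are never deleted, the argument is simpler and loses much less. The *treedepth* of $H$ is the least $\tau$ for which the nodes of $H$ can be arranged in a rooted forest so that every arc of $H$ joins a node to one of its ancestors, and every path down from a root has at most $\tau$ nodes.

**Theorem 2.** *If $H$ has treedepth at most $\tau$, where $\tau\ge2$, then $\gamma(H,G)\le168\,\tau\log_2\tau$ for every $G$. In particular, if $H$ has treewidth less than $w$ and $n\ge2$, then $\gamma(H,G)=O(w\log^2n)$.*

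**Proof.** Take $\ell=\tau$ and work down the rooted forest, copying the state at each branching. The list consists of the current facility and its ancestors, in order from the root.

For a group $Q$, let $T_Q$ be the subtree of $\tilde G$ spanned by its hubs. By the Hub Lemma, its diameter is at most $\lambda r_j$ for each $j\in Q$. We maintain

$$\tilde x_j\in T_Q,\qquad d(\tilde x_j,\tilde x_k)\le\lambda\tau\rho(j,k)\qquad(j,k\in Q).\tag{8}$$

To introduce $u$, append it and realize the new list. Move the lifts in each old group by the deck transformation that carries its old hubs to its new hubs. Each lift then lies in the subtree of its new group, and distances within an old group are preserved.

If $j$ and $k$ come from different old groups, then $\kappa(j,k)>1/\tau$. If they now share a group, then

$$d(\tilde x_j,\tilde x_k)\le\lambda r_{jk}\le\lambda\tau\rho(j,k).$$

Thus (8) holds for the ancestors of $u$.

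Let $Q$ be the group containing $u$. By the Helly property in the tree $T_Q$, there is a point $\tilde x_u\in T_Q$ within $\lambda\tau\rho(j,u)$ of $\tilde x_j$ for every other $j\in Q$. This restores (8), and $d(x_u,a_u)\le\lambda r_u$.

The ends of an arc with $\kappa(j,k)\le1/\tau$ share a group when the later one is introduced. The Anchor Lemma, with $A=\lambda$ and $\eta=1/\tau$, gives the factor $7\lambda\tau$.

For the last assertion, recall that some bag of a tree decomposition separates the graph into components with at most half of the nodes each. Placing that bag first and recursing shows that the treedepth is at most $w(1+\log_2n)$. It is also at most $n$. ∎

For dense linkage graphs a different construction is better. Its first step is a discrete version of the minimal separating set argument of Papasoglu (2020).

**Theorem 3.** *For all $H$ and $G$, we have $\gamma(H,G)\le84\bigl(3\lceil\sqrt{2n}\,\rceil+2\bigr)$.*

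**Proof.** Put $R=\lceil\sqrt{2n}\,\rceil$ and $\eta=1/(3R+2)$. Let $\Gamma$ be the graph joining new facilities at $\kappa$-distance at most $3\eta$. Write $B(j,t)$ for the set of facilities within $t$ edges of $j$ in $\Gamma$.

Choose a smallest set $S$ such that each component of $\Gamma-S$ lies in a ball of radius $R$. For $0\le t\le R$, this property survives if we remove $S\cap B(j,t)$ from $S$ and add $B(j,t+1)\setminus B(j,t)$. Indeed, each new component lies in $B(j,t)$ or in an old component. Hence

$$|S\cap B(j,t)|\le|B(j,t+1)\setminus B(j,t)|.\tag{9}$$

Suppose that the component of $\Gamma[S]$ containing $j$ left $B(j,R)$. The left side of (9) would then be at least $t+1$ for every $t\le R$. Summing would give $n\ge(R+1)(R+2)/2$, which is false.

Thus each component of $\Gamma[S]$ or of $\Gamma-S$ lies in a ball of radius $R$. Fix a center of such a ball for each component, and let $c(j)$ be the center for the component containing $j$.

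Put $t_j=\min\{1,\kappa(j,S)/\eta\}$, with $t_j=1$ if $S$ is empty. If $t_j=1$, let $x_j=a_{c(j)}$. Otherwise let $j^*$ be a $\kappa$-nearest member of $S$, and place $x_j$ a fraction $t_j$ of the way along the fixed path from $a_{c(j^*)}$ to $a_{c(j)}$. By (4), the anchors used are within $6r_j$ of $a_j$, so $d(x_j,a_j)\le12r_j$.

Suppose $\kappa(j,k)\le\eta$. Those of $j^*,k^*$ that are defined lie in one component of $\Gamma[S]$. Those of $j,k$ that are outside $S$ lie in one component of $\Gamma-S$. If $t_j=t_k\in\{0,1\}$, it follows that $x_j=x_k$.

In all other cases, $x_j$ and $x_k$ lie at fractions $t_j$ and $t_k$ along the same path. The two centers defining that path are within $\kappa$-distance $(3R+2)\eta=1$ of both $j$ and $k$, so its length is at most $12r_{jk}$. By (3),

$$d(x_j,x_k)\le12r_{jk}\,\kappa(j,k)/\eta\le12\rho(j,k)/\eta.$$

The Anchor Lemma, with $A=12$, finishes the proof. ∎

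## 4. Algorithmic Considerations

For rational data, the three constructions take polynomial time once the tree decomposition or rooted forest is given. The degree of the polynomial does not depend on $w$.

The covering tree is never built. A point of $\tilde G$ is stored as a walk in $G$ from a base point. Each hub requires $O(\ell)$ shortest paths, and each deck transformation lengthens a stored walk by $O(\ell)$ such paths. Each application of the Helly property is a one-facility problem on the finite subtree spanned by the centers of the balls, and the sequential location procedure of FLR solves it.

In Theorem 3, the minimality of $S$ is used only to obtain (9). We may therefore start with all facilities in $S$ and make the exchange whenever (9) fails. At most $n$ exchanges occur.

We now return to **PM**. Its relaxation **PMP1** is to minimize $f_0(Z)$ subject to $Z\ge0$, the constraints $f_k(Z)\le b_k$, and the separation conditions.

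**Corollary.** *Let $s$ be any applicable factor from Theorems 1–3, and let $Z^*$ solve **PMP1** on an arbitrary network. Suppose that $f_k(sZ)\le sf_k(Z)$ for all $Z\ge0$ and $k=0,\dots,p$. Then there are locations $X$ with*

$$f_0(D(X))\le s\,f_0(Z^*),\qquad f_k(D(X))\le s\,b_k\quad(k=1,\dots,p).$$

**Proof.** Construct $X$ with $D(X)\le sZ^*$ and use monotonicity. ∎

The hypothesis holds for functions formed from sums and maxima of nonnegatively weighted distances. These include the multimedian, multicenter and generalized cent-dian objectives, for which EFLT's construction gives a linear program of polynomial size. Without constraints we obtain an $s$-approximation. With constraints, their bounds may be exceeded by the factor $s$. Some allowance of this kind is necessary, because **PMP1** can be feasible when **PM** is not.

## 5. An Example

The following example adapts the grid of Haney et al. to an arbitrary network and linkage graph.

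**Theorem 4.** *If $G$ has a cycle and $H$ has a $g\times g$ grid minor, with $g\ge3$, then $\gamma(H,G)\ge(g-1)/2$.*

**Proof.** First let $H$ be the grid itself. Take a shortest cycle of $G$, and scale so that its length is $4(g-1)$. Place $4(g-1)$ existing facilities at unit intervals around it. Join them, in cyclic order and with bound 0, to the boundary nodes of the grid. Give every grid arc the bound 2.

The distance between two boundary nodes along the boundary is at most twice their distance in the grid. Hence the separation conditions hold.

Suppose $D(X)\le sZ$ with $s<(g-1)/2$. Map each boundary arc of the grid to its unit segment of the cycle. Map each other arc to a shortest path between the locations of its ends. Every grid square then maps to a closed walk of length less than $4(g-1)$. Such a walk contains no cycle of $G$, and so is contractible. It follows that the image of the grid boundary is contractible. But that image traverses a cycle once, a contradiction.

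For general $H$, give bound 0 to the arcs contracted in forming the minor, and bound 2 to the arcs representing the grid. Join one node of each contracted boundary set to its existing facility with bound 0. Give every remaining arc a bound exceeding the diameter of $G$. Add further such arcs to existing facilities if they are needed to connect $N(Z)$. The same argument applies. ∎

Chuzhoy and Tan (2021) proved that a graph with no $g\times g$ grid minor has treewidth $O(g^9\,\mathrm{polylog}\,g)$. For planar graphs the bound is $O(g)$ (Robertson, Seymour and Thomas 1994). These results, Theorem 4 and the inequality $\gamma\ge1$ give the lower bound in (1) and its planar improvement. A complete linkage graph contains a grid with $g=\lfloor\sqrt n\rfloor$, so the order of Theorem 3 is best possible.

In particular, fix any network with a cycle. *A class of linkage graphs has bounded gap on that network if and only if it has bounded treewidth, and it then has uniformly bounded gap on all networks.*

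We have not determined the best bound that depends on $w$ alone. Grids show that it is at least of order $w$, and Theorem 1 shows that it is at most of order $w^3\log w$. By Theorem 2, a family with gap $w^{1+\epsilon}$ would need more than polynomially many new facilities in terms of $w$.

## Appendix

We deduce from Theorem 1 the dimension theorem mentioned in the introduction, with a polynomial constant.

**Corollary.** *Let $H$ be a finite connected graph with positive arc lengths, shortest path metric $\mu$, and treewidth less than $w$, where $w\ge2$. For each $t>0$, its nodes have a two-coloring with the following property. If two nodes are joined by a sequence of nodes of one color, with consecutive distances at most $t$, then their distance is $O(w^4\log^2w)\,t$.*

**Proof.** Let $s_1=1008w^3\log_2w$ and $s_2=145w\log_2w$. Scale so that $t=1/(4s_1)$. Let $G$ be the complete network on $v_1,\dots,v_n$ with arc lengths $2+\mu(j,k)$. These lengths satisfy the triangle inequality.

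Form $N(Z)$ from $H$ by joining each $N_j$ to $E_j$ with an arc of length 1. The separation conditions hold, so Theorem 1 gives locations with

$$d(x_j,x_k)\le s_1\mu(j,k),\qquad d(x_j,v_j)\le s_2.$$

Subdivide the arcs of $G$ into pieces of length between 1 and 2. Color a point red if it is within $1/3$ of a vertex of the subdivision, and blue otherwise. Each component of one color has diameter at most 2, and distinct components of the same color are at least $1/3$ apart.

Give node $j$ the color of $x_j$. A sequence as in the statement has consecutive locations within $1/4$ of each other, so its locations lie in one component. For its ends $j\ne k$ we obtain

$$2+\mu(j,k)=d(v_j,v_k)\le2s_2+2.$$

Thus $\mu(j,k)\le8s_1s_2t$. ∎
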